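\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CONGEST}{\textsc{congest}}
\newcommand{\CONGESTB}{\textsc{congest}$_B$}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Dist}{\mathit{Distance}}

\title{Short Proofs of the Bandwidth Tradeoffs in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Olivetti showed that larger messages can speed up a distributed task linearly, sublinearly, or not at all. His result consists of four theorems about undirected networks with $n$ nodes, diameter $D$ and bandwidth $B\ge\log n$. We give short, self-contained proofs of all four. Unweighted All Pairs Shortest Path takes $O(D+n\log n/B)$ rounds. With polynomially bounded positive integer weights, a Minimum Spanning Tree takes $\widetilde O(D+\sqrt{n/B})$ rounds, and $(1+\epsilon)$-approximate Single Source Shortest Path takes $\widetilde O(\epsilon^{-1}D+\epsilon^{-2}\sqrt{n/B})$ rounds with high probability. Following $k$ pointers in a network of diameter $3$ takes $O(k)$ rounds with small messages, while $k-1$ rounds require $B=\Omega(n/k^2)$, even with error probability $1/3$.

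The main simplification concerns approximate shortest paths. Each edge has its own sampling probability, which doubles whenever the edge would improve the current sample. The approximation guarantee of this loop holds for every outcome of the coins, and one expectation bounds its cost.
\end{abstract}

\section{Introduction}

\subsection{Context}
In the \CONGESTB{} model, a link carries $B$ bits per round. Most algorithms are designed for $B=O(\log n)$, so it is natural to ask what a larger $B$ buys. Olivetti~\cite{Oli} showed that the answer depends on the task. Apart from the diameter term and logarithmic factors, All Pairs Shortest Path (APSP) gains a factor $B$, and he calls it \emph{bandwidth efficient}. Minimum Spanning Tree (MST) and approximate Single Source Shortest Path (SSSP) gain a factor $\sqrt B$, and are \emph{bandwidth sensitive}. A pointer-following task, $\Dist_k$, gains nothing over a wide range of $B$, and is \emph{bandwidth insensitive}.

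This classification is the main result of~\cite{Oli}. It rests on three upper bounds, which match previously known lower bounds~\cite{FHW,DHK}, and on one new lower bound. Each of the four proofs modifies or invokes an earlier result. The SSSP bound has the longest chain of dependencies: an overlay construction, a random scheduling argument, and a congested clique algorithm based on gradient descent for transshipment. Our aim is to prove the four theorems from first principles, with less machinery.

\subsection{Our Results}
We assume $B\ge\log n$, an undirected network, and positive integer weights bounded by a polynomial in $n$. We prove the following.
\begin{itemize}
\item Unweighted APSP can be solved deterministically in $O(D+n\log n/B)$ rounds (Theorem~\ref{thm:apsp}).
\item An MST can be constructed deterministically in $\widetilde O(D+\sqrt{n/B})$ rounds (Theorem~\ref{thm:mst}).
\item For $0<\epsilon\le1$, SSSP can be approximated within $1+\epsilon$ in $\widetilde O(\epsilon^{-1}D+\epsilon^{-2}\sqrt{n/B})$ rounds, with high probability (Theorem~\ref{thm:sssp}). The algorithm of~\cite{Oli} is also randomized, and its dependence on $\epsilon$ is stated as $\epsilon^{-O(1)}$.
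\item Some instances of $\Dist_k$ of diameter $3$ can be solved in $O(k)$ rounds with $B=O(\log n)$, but need $B=\Omega(n/k^2)$ for $k-1$ rounds, even with error probability $1/3$ (Theorem~\ref{thm:dist}). The bound stated in~\cite{Oli} is $\Omega(n/k^3)$.
\end{itemize}
Beyond textbook facts about MSTs, probability and entropy, we use only that a leader and a BFS tree can be found in $O(D)$ rounds.

Two arguments carry most of the simplification. For SSSP, a two-step sampling loop replaces the whole congested clique algorithm. For $\Dist_k$, a single application of Jensen's inequality, used once per round, replaces the pointer chasing theorem. The APSP and MST proofs are compact arrangements of known ideas. All three algorithms do their pipelining through the same lemma.

\section{Related Work}
The MST algorithm of~\cite{Oli} adapts the two phases of Kutten and Peleg~\cite{KP}. Elkin~\cite{Elk} obtained $O((D+\sqrt{n/b})\log n)$ rounds for bandwidth $b\log n$ with a simpler second phase. His first phase controls the growth of fragments through Cole--Vishkin colouring and maximal matchings. We run the unmodified algorithm of Bor\r{u}vka in a single loop, and cut its fragments afresh in each iteration with the ruling sets of Awerbuch et al.~\cite{AGLP}. This costs larger logarithmic factors than in~\cite{Oli,Elk}. Handling small fragments locally and large ones globally is standard; see~\cite{GH}.

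For SSSP, \cite{Oli} combines results of Nanongkai~\cite{Nan}, Henzinger et al.~\cite{HKN} and Becker et al.~\cite{BFKL}. We keep the usual reduction to a random skeleton with rounded weights~\cite{UY,KS,Nan}, implemented by source detection as in~\cite{LPS}. The simplest method we know for the remaining problem is the streaming algorithm of Assadi, Hoppenworth and Sundaresan~\cite{AHS}, which is the closest work to ours. It builds on~\cite{Ass} and is in the tradition of Clarkson's reweighting~\cite{Cla}. We take from~\cite{AHS} the ideas of favouring edges that violate the triangle inequality, of limiting violations by a logarithmic stretch, and of averaging over iterations. Their proof has three further components, which we remove.
\begin{itemize}
\item They first compute a spanner. We need no spanner algorithm, because the same loop also eliminates edges of large stretch.
\item They sample in proportion to importances, and bound the number of violations of an edge by a potential argument. We double the probabilities themselves, without normalizing. An edge that reaches probability $1$ is sampled, so this bound is immediate.
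\item They prove a sampling lemma for shortest path trees, which gives correctness with high probability. We need only an expectation, and only for the cost.
\end{itemize}
That expectation is computed by the exchange argument of G\"artner and Welzl~\cite{GW}, together with the girth count used for greedy spanners~\cite{ADD}. Our sample is larger than that of~\cite{AHS} by a factor polynomial in $\log n$ and $1/\epsilon$.

For APSP, \cite{Oli} parallelizes the schedule of Holzer and Wattenhofer~\cite{HW}. We use the source detection rule of Lenzen and Peleg~\cite{LP} instead, sending several pairs at a time.

The lower bound of~\cite{Oli} is a reduction to the pointer chasing theorem of Nisan and Wigderson~\cite{NW}. Yehudayoff~\cite{Yeh} improved that theorem using triangular discrimination, and Mao, Yang and Zhang~\cite{MYZ} improved it further using density-restoring partitions. The exponent in Theorem~\ref{thm:dist} is the one that these later bounds give, so only its proof is our contribution. We follow the round-by-round scheme of~\cite{NW,Yeh}, but track the entropy deficiency truncated at $1$. Viola~\cite{Vio} has a short proof for deterministic protocols.

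\section{Model and Definitions}
The network is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes and hop diameter $D$. Nodes have distinct $O(\log n)$-bit IDs and work in synchronous rounds. In each round a node may compute freely and send up to $B\ge\log n$ bits to each neighbor. In weighted problems, the endpoints of an edge $e$ know its weight $w(e)\in\{1,\dots,W\}$, where $W=n^{O(1)}$.

Logarithms are in base $2$, and $\widetilde O$ hides factors polylogarithmic in $n$. ``With high probability'' means with probability at least $1-n^{-c}$, for any constant $c$ chosen in advance. A \emph{word} is a string of $O(\log n)$ bits. We set $\X=\lfloor B/\log n\rfloor$, so that $\X$ words cross an edge in $O(1)$ rounds.

Each upper bound starts by electing a leader and building a BFS tree in $O(D)$ rounds~\cite{Pel}. On this tree, sums and maxima can be computed and announced in $O(D)$ rounds. Hence all nodes know $n$, $W$, the length of the IDs, and a number between $D$ and $2D$.

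\section{All Pairs Shortest Path}
Here the graph is unweighted, and each node must learn its distance to every other node.

\begin{theorem}\label{thm:apsp}
APSP can be solved deterministically in $O(D+\frac{n\log n}{B})$ rounds in the \CONGESTB{} model.
\end{theorem}

We prove a more general statement, which the next two sections also use.

\begin{lemma}\label{lem:flood}
Let each edge $e$ have a positive integer length $\ell(e)$, known to its endpoints. Let $N$ distinct one-word tokens be placed at nodes, and let $d(i,v)$ be the $\ell$-distance from the position of token $i$ to $v$. Suppose that all nodes know $N$ and an integer $1\le L\le n^{O(1)}$. Then, in $O(L+N/\X)$ rounds, each node $v$ can learn all pairs $(d(i,v),i)$ with $d(i,v)\le L$.
\end{lemma}

\begin{proof}
Pairs are ordered lexicographically. For each token $i$ that it has heard of, a node keeps the smallest pair $(d,i)$ obtained so far, starting with $(0,i)$ for its own tokens. In each step, it sends to all neighbors the $\X$ smallest kept pairs that it has not yet sent, or all of them if there are fewer. When $(d,i)$ is sent over $e$ in step $t$, the receiver obtains $(d+\ell(e),i)$ at the start of step $t+\ell(e)$, and discards it if $d+\ell(e)>L$. A step takes $O(1)$ rounds.

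Call $(d(i,v),i)$ the \emph{true pair} of $i$ at $v$, and call its position among the true pairs at $v$ the \emph{rank} of $i$ at $v$. A kept pair is never smaller than the true pair of its token. We claim that a true pair $(d,i)$ of rank $r$ at $v$, with $d\le L$, is sent by $v$ no later than its \emph{deadline}, step
\[
t=d+\lceil r/\X\rceil .
\]
We use induction on $t$.

First, $v$ holds the pair at the start of step $t$. This is clear if $d=0$. Otherwise, let $e=\{u,v\}$ be the last edge of a shortest path from token $i$ to $v$. Any token that precedes $i$ at $u$ also precedes $i$ at $v$, by the triangle inequality. So the rank of $i$ at $u$ is at most $r$, its deadline at $u$ is at most $t-\ell(e)$, and the pair arrives in time.

Second, the true pairs of rank at most $r-\X$ at $v$ have earlier deadlines, so they have been sent. An unsent kept pair smaller than $(d,i)$ therefore belongs to a token of rank strictly between $r-\X$ and $r$. There are fewer than $\X$ such tokens, so $(d,i)$ is sent by step $t$.

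Thus $L+\lceil N/\X\rceil$ steps suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apsp}]
Apply Lemma~\ref{lem:flood} with the IDs as tokens, unit lengths, and $D\le L\le2D$.
\end{proof}

With the same choice of $\ell$ and $L$, any $N$ words held anywhere in the network can be made known to all nodes in $O(D+N/\X)$ rounds. We first count the words on the BFS tree, and tag each with the ID of its holder. We call this \emph{publishing} the words.

\section{Minimum Spanning Tree}
Each node must learn which of its edges lie in the MST. Ties between weights are broken by the IDs of the endpoints, so the MST is unique.

\begin{theorem}\label{thm:mst}
An MST can be constructed deterministically in $\widetilde O(D+\sqrt{n/B})$ rounds in the \CONGESTB{} model.
\end{theorem}

Bor\r{u}vka's algorithm starts with an empty forest $F$, and in each iteration adds the lightest edge leaving each component. These edges belong to the MST, and the number of components at least halves until only one is left. It remains to implement one iteration, although the components may be long.

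\begin{lemma}\label{lem:cells}
Let $F\subseteq E$ be a forest, each node knowing its edges in $F$, and let $k\ge1$ be an integer. In $O(k\log n)$ rounds, $V$ can be partitioned into \emph{cells}, each spanned by a rooted subtree of $F$ of depth $O(k\log n)$, such that every cell is a whole component of $F$ or has more than $k$ nodes.
\end{lemma}

\begin{proof}
Distances in this proof are hop distances in $F$. Initially every node is a root. Process the ID bits one at a time. At bit $j$, a root whose bit is $1$ resigns if some root whose bit is $0$ lies within distance $2k$. This is tested by flooding one bit for $2k$ rounds.

After $j$ bits, every node is within distance $2kj$ of a root. Two final roots differ in some bit, so they are more than $2k$ apart. By a simultaneous BFS in $F$, let every node join its nearest root, with ties going to the smaller ID. This gives subtrees of depth $O(k\log n)$. A cell contains all nodes within distance $k$ of its root. These nodes either form the whole component or number more than $k$.
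\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mst}]
Let $k=\lceil\sqrt{n/\X}\rceil$. An iteration proceeds as follows.
\begin{enumerate}
\item Compute the cells. Call a cell \emph{partial} if it is not a whole component.
\item Publish each edge of $F$ that joins two cells, with the IDs of their roots. Every node now knows which cells are partial. It names its component by the smallest root ID in it, and tells this name to its neighbors.
\item By convergecast, each cell finds the lightest edge incident to it that leaves its component. A partial cell publishes this edge, if there is one. Any other cell announces it within the cell.
\item Every node now knows the lightest edge leaving its component. The inner endpoint of this edge informs the outer one, and the edge joins $F$.
\end{enumerate}
There are at most $n/k$ partial cells. Contracting the cells of $F$ gives a forest whose non-isolated vertices are the partial cells, so at most $n/k$ edges are published in step~2. An iteration therefore takes $O(k\log n+D+n/(k\X))$ rounds, and $\lceil\log n\rceil$ iterations take $O((D+\sqrt{n/\X})\log^2n)$ rounds.
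\end{proof}

\section{Single Source Shortest Path}
Given a source $s$ and $0<\epsilon\le1$, each node $v$ must output a number between $d_G(s,v)$ and $(1+\epsilon)d_G(s,v)$. We first show how to select few edges of a graph while nearly preserving its distances from $s$. We then apply this to a small skeleton of $G$.

Let $K$ be a simple undirected graph on $N\le n$ nodes, including $s$, with positive edge lengths $\lambda$. Let $g=\lceil\log n\rceil$. For a set $H$ of edges of $K$, write $d_H$ for the distance using only these edges, which may be infinite. An edge $e=\{x,y\}$ of $K$ is \emph{useful for} $H$ if
\begin{itemize}
\item[(a)] $d_H(s,x)+\lambda(e)<d_H(s,y)$ for one of the two orderings of $x,y$, or
\item[(b)] $d_H(x,y)>2g\,\lambda(e)$.
\end{itemize}
An edge of $H$ is never useful for $H$.

\begin{lemma}\label{lem:few}
In any set $A$ of edges of $K$, at most $3N$ edges $e$ are useful for $A\setminus\{e\}$.
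\end{lemma}

\begin{proof}
Fix a shortest path tree from $s$ in $A$. If $e$ satisfies (a) for $A\setminus\{e\}$, then deleting $e$ increases a distance from $s$, so $e$ is in this tree. There are fewer than $N$ such edges.

The edges satisfying (b) contain no cycle with at most $2g$ edges, since the longest edge of such a cycle would have a detour contradicting (b). Suppose that there are more than $2N$ of them. Repeatedly deleting nodes of degree at most $2$ leaves a nonempty graph of minimum degree at least $3$. From any of its nodes there are at least $3\cdot2^{g-1}>N$ non-backtracking walks with $g$ edges. Two of them end at the same node, and their union contains a cycle with at most $2g$ edges, a contradiction.
\end{proof}

Let $R=\lceil2g^2/\epsilon\rceil$ and $T=g+R$, and consider Algorithm~\ref{alg:sample}.

\begin{algorithm}[h]
\caption{Sampling with doubling}\label{alg:sample}
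\begin{algorithmic}[1]
\State $H\gets\emptyset$, and $p_e\gets2^{-g}$ for every edge $e$ of $K$
\For{$t=1,\dots,T$}
\State add each edge $e\notin H$ to $H$ independently with probability $p_e$
\State double $p_e$ for each edge $e$ that is useful for $H$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sample}
In every execution, the final set $H$ satisfies $d_H(s,x)\le(1+\epsilon)d_K(s,x)$ for all nodes $x$. Moreover, $\E|H|\le3NT^2$.
\end{lemma}

\begin{proof}
Let $H_t$ be the set $H$ after iteration $t$, with $H_0=\emptyset$. After $g$ doublings, an edge has $p_e=1$. It belongs to $H$ from the next sampling on, and is never useful again. Hence $p_e\le1$ throughout, and
\begin{center}
\emph{each edge is useful for at most $g$ of the sets $H_1,\dots,H_T$.}
\end{center}

\emph{Distances.} An edge that satisfies (b) for $H_t$ also does so for $H_1,\dots,H_{t-1}$, which forces $t\le g$. So in the last $R$ iterations no edge satisfies (b). For these $t$, the function $\varphi_t=d_{H_t}(s,\cdot)$ is finite on the component of $s$ in $K$. For an edge $e=\{x,y\}$ of this component, $\varphi_t(y)-\varphi_t(x)$ is always at most $2g\lambda(e)$. By (a), it exceeds $\lambda(e)$ for at most $g$ values of $t$. Thus
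\[
\frac1R\sum_{t=g+1}^{T}\bigl(\varphi_t(y)-\varphi_t(x)\bigr)\le\Bigl(1+\frac{2g^2}{R}\Bigr)\lambda(e)\le(1+\epsilon)\lambda(e).
\]
Summing along a shortest path of $K$ from $s$ to a node $z$ shows that the average of the $\varphi_t(z)$ is at most $(1+\epsilon)d_K(s,z)$. The last of them, $\varphi_T(z)$, is the smallest.

\emph{Size.} Let $\mu_t$ be the sum of all $p_e$ at the start of iteration $t$, so $\mu_1\le N^22^{-g}\le N$. Condition on the state at that moment. If $e$ is useful for $H_t$, then $e\notin H_t$, so $e$ is useful for $H_t\setminus\{e\}$. The latter event does not depend on the coin of $e$. Therefore
\begin{align*}
\E[\mu_{t+1}-\mu_t]
&\le\sum_{e\notin H_{t-1}}p_e\Pr\bigl[e\text{ is useful for }H_t\setminus\{e\}\bigr]\\
&=\sum_{e\notin H_{t-1}}\Pr\bigl[e\in H_t\text{ and }e\text{ is useful for }H_t\setminus\{e\}\bigr]\le3N,
\end{align*}
by Lemma~\ref{lem:few}. Removing the conditioning gives $\E\mu_t\le3Nt$, and so $\E|H_T|\le\sum_{t\le T}\E\mu_t\le3NT^2$.
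\end{proof}

The edge lengths of the skeleton come from Lemma~\ref{lem:flood} by rounding.

\begin{lemma}\label{lem:round}
Let $S\subseteq V$, let $1\le h\le n$ be an integer, and let $n^{-O(1)}\le\epsilon\le1$. In $\widetilde O(D+h/\epsilon+|S|/\X)$ rounds, each node $v$ can learn, for every $x\in S$, a possibly infinite value $\delta(x,v)\ge d_G(x,v)$. These values are symmetric on $S\times S$, and $\delta(x,v)\le(1+\epsilon)w(P)$ for every path $P$ from $x$ to $v$ with at most $h$ edges.
\end{lemma}

\begin{proof}
Count $S$. For $j=0,\dots,\lceil\log(nW)\rceil$, apply Lemma~\ref{lem:flood} with the IDs of $S$ as tokens, lengths $\ell_j(e)=\lceil w(e)/2^j\rceil$, and $L=\lceil3h/\epsilon\rceil$. Let $\delta(x,v)$ be the minimum of $2^jd_{\ell_j}(x,v)$ over those $j$ with $d_{\ell_j}(x,v)\le L$. It is symmetric and at least $d_G(x,v)$.

Given $P$, take the least $j\ge0$ with $w(P)/2^j\le2h/\epsilon$. Then $\ell_j(P)\le w(P)/2^j+h\le L$. If $j=0$, no rounding occurs. Otherwise minimality gives $2^jh<\epsilon w(P)$, so $2^j\ell_j(P)\le w(P)+2^jh\le(1+\epsilon)w(P)$.
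\end{proof}

\begin{theorem}\label{thm:sssp}
For $0<\epsilon\le1$, a randomized \CONGESTB{} algorithm solves $(1+\epsilon)$-approximate SSSP in $\widetilde O(\epsilon^{-1}D+\epsilon^{-2}\sqrt{n/B})$ rounds, with high probability.
\end{theorem}

\begin{proof}
If $\epsilon<1/n$, the $n$ rounds of Bellman--Ford are within the bound. Otherwise it suffices to achieve the factor $(1+\epsilon)^2$, and then replace $\epsilon$ by $\epsilon/3$.

Let $h=\lceil\sqrt{n/\X}\rceil$. Put $s$ in $S$, and put every other node in $S$ independently with probability $\min\{1,c\ln n/h\}$, for a large constant $c$. By Chernoff's bound, $N=|S|=O(n\log n/h)$ with high probability, and then $N/\X=\widetilde O(\sqrt{n/B})$. Fix a shortest path from $s$ to each node. These paths contain at most $n^2$ runs of $h$ consecutive nodes, and each run misses $S$ with probability at most $n^{-c}$. So, with high probability, $S$ cuts every fixed path into pieces with at most $h$ edges.

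Apply Lemma~\ref{lem:round}. Let $K$ be the graph on $S$ with an edge of length $\delta(x,y)$ between distinct $x,y$ whenever this value is finite. Both endpoints know this length.

Run Algorithm~\ref{alg:sample} on $K$. The endpoint of $e$ with the smaller ID stores $p_e$ and tosses the coin. In each iteration the new edges are published with their lengths. Thus all nodes know $H$, and usefulness is tested locally. If the count preceding a publication shows that $|H|$ would exceed $6NT^2$, restart the algorithm. An attempt takes $O(TD+NT^2/\X)$ rounds, and completes with probability at least $1/2$ by Markov's inequality. So $O(\log n)$ attempts suffice with high probability. Since $T=O(\epsilon^{-1}\log^2n)$, the total time is as claimed.

Node $v$ outputs $\min_{x\in S}\bigl(d_H(s,x)+\delta(x,v)\bigr)$, which is at least $d_G(s,v)$. Let $x$ be the last node of $S$ on the fixed path to $v$. Lemma~\ref{lem:round}, applied to the pieces of this path, gives $d_K(s,x)\le(1+\epsilon)d_G(s,x)$ and $\delta(x,v)\le(1+\epsilon)d_G(x,v)$. By Lemma~\ref{lem:sample}, the output is at most $(1+\epsilon)^2d_G(s,v)$.
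\end{proof}

\section{$\Dist_k$}
In $\Dist_k$, the input is a directed graph $G'$ on $V$, unrelated to the network, and a start node $u$ known to all. Each node knows its out-neighbors in $G'$. The task is to find a node at distance exactly $k\ge1$ from $u$ in $G'$, if there is one. Our algorithm tells this node's ID to everyone. The lower bound holds even if we ask only that this node, and no other, declare itself the answer.

\begin{theorem}\label{thm:dist}
For all $n\ge4$ and $k\ge1$, there is a family of instances of $\Dist_k$ on an $n$-node network of diameter $3$ that can be solved deterministically in $O(k)$ rounds with $B=O(\log n)$. Any algorithm with $B\ge\log n$ that takes $k-1$ rounds and solves each of these instances with probability at least $2/3$ has $B=\Omega(n/k^2)$.
\end{theorem}

We use the network of~\cite{Oli}: two stars with leaf sets $\Lambda_0$ and $\Lambda_1$ of size $m=\lfloor n/2\rfloor-1$, whose centers are joined by a \emph{bridge}. If $n$ is odd, add one idle leaf. An instance is a pair of maps $\pi_0:\Lambda_0\to\Lambda_1$ and $\pi_1:\Lambda_1\to\Lambda_0$, which give the edges of $G'$. Fix $u=v_0\in\Lambda_0$, and let $v_{t+1}$ be the out-neighbor of $v_t$. If $v_0,\dots,v_k$ are distinct, the unique answer is $v_k$. Otherwise there is none.

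For the upper bound, the nodes $v_0,\dots,v_{k-1}$ in turn flood the ID of their out-neighbor, each in $O(1)$ rounds. For the lower bound we need the following form of the Donsker--Varadhan inequality, in which $\Ent$ denotes Shannon entropy.

\begin{lemma}\label{lem:jensen}
For a distribution $P$ on an $m$-element set, and a function $\psi$ from this set to $[0,1]$,
\[
\sum_vP(v)\psi(v)\le\min\{1,\ \log m-\Ent(P)\}+\frac2m\sum_v\psi(v).
\]
\end{lemma}

\begin{proof}
The left side is at most $1$. By concavity of the logarithm,
\[
\sum_vP(v)\psi(v)-\bigl(\log m-\Ent(P)\bigr)
=\sum_{v:P(v)>0}P(v)\log\frac{2^{\psi(v)}}{mP(v)}
\le\log\Bigl(\frac1m\sum_v2^{\psi(v)}\Bigr).
\]
Now use $2^x\le1+x$ for $x\in[0,1]$, and $\log(1+x)\le2x$ for $x\ge0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dist}]
Choose $\pi_0,\pi_1$ independently and uniformly. Fix the coins of the algorithm so that it succeeds with probability at least $2/3$ over this choice.

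For $0\le t\le k-1$, let $Z_t$ consist of $v_1,\dots,v_t$ and the messages that cross the bridge in the first $t$ rounds. Since $B\ge\log n\ge2$,
\[
\Ent(Z_t)\le t\bigl(2(B+1)+\log m\bigr)\le4kB.
\]
The state of star $i$ after round $t$ is determined by $Z_t$ and $\pi_i$. Each of the three new entries of $Z_{t+1}$ is thus a function of $Z_t$ and just one of the two maps. By induction, $\pi_0$ and $\pi_1$ are independent given $Z_t$.

For $v\in\Lambda_i$, let $\Delta_t(v)$ be $\log m$ minus the entropy of $\pi_i(v)$ conditioned on the observed value of $Z_t$. Define
\[
c_t(v)=\min\{1,\Delta_t(v)\},\qquad a_t=\E\,c_t(v_t).
\]
Then $a_0=0$. Suppose that $v_t\in\Lambda_0$; the other case is symmetric. Let $\psi:\Lambda_1\to[0,1]$ be any function determined by $Z_t$ and $\pi_1$. Conditioning on $Z_t$ and $\pi_1$ fixes $\psi$, and leaves $v_{t+1}=\pi_0(v_t)$ with the same law as conditioning on $Z_t$ alone. So Lemma~\ref{lem:jensen} gives
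\begin{equation}\label{eq:step}
\E\,\psi(v_{t+1})\le a_t+\frac2m\,\E\sum_{v\in\Lambda_1}\psi(v).
\end{equation}

For $t<k-1$, take $\psi$ to be $c_{t+1}$ on $\Lambda_1$. This is allowed. Indeed, by conditional independence, the law of $\pi_1$ given $Z_{t+1}$ depends only on $Z_t$ and the message sent by star $1$ in round $t+1$. By subadditivity of entropy,
\[
\E\sum_{v\in\Lambda_1}\Delta_{t+1}(v)\le\Ent(\pi_1)-\Ent(\pi_1\mid Z_{t+1})\le\Ent(Z_{t+1})\le4kB.
\]
Hence $a_{t+1}\le a_t+8kB/m$, and so $a_{k-1}\le8k^2B/m$.

For $t=k-1$, look at the leaves of the star containing $v_k$. If exactly one of them declares itself the answer, let $\psi$ be its indicator, and otherwise let $\psi=0$. By~\eqref{eq:step}, the probability that $v_k$ alone declares itself is at most $a_{k-1}+2/m$.

Finally, as long as $v_0,\dots,v_t$ are distinct, $v_{t+1}$ is uniform among $m$ leaves. So a repetition occurs among $v_0,\dots,v_k$ with probability at most $k^2/m$. Altogether,
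\[
\frac23\le\frac{8k^2B+2+k^2}{m}\le\frac{10k^2B}{m},
\]
that is, $B\ge m/(15k^2)$.
\end{proof}

In particular, for $k=\lceil\log n\rceil$ these instances have round complexity $\Theta(\log n)$ at every bandwidth from $\log n$ up to a small constant times $n/\log^2n$.

\section{Conclusion}
The three upper bounds of~\cite{Oli} need only one pipelining lemma, and the bandwidth enters them only through its cost and the resulting choice of parameters. Given this lemma, APSP is immediate, MST is Bor\r{u}vka's algorithm on a ruling set partition, and approximate SSSP is a sampling loop on a skeleton. The lower bound follows from one entropy inequality. We have not optimized logarithmic factors, and it would be interesting to find an equally short deterministic replacement for the randomized steps of the SSSP algorithm.

\begin{thebibliography}{99}
\small
\bibitem{ADD} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete Comput. Geom.} 9, 1993.
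\bibitem{Ass} S.~Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. SOSA 2024.
\bibitem{AHS} S.~Assadi, G.~Hoppenworth and J.~Sundaresan. Better bounds for semi-streaming single-source shortest paths. arXiv:2507.17841, 2025.
\bibitem{AGLP} B.~Awerbuch, A.~Goldberg, M.~Luby and S.~Plotkin. Network decomposition and locality in distributed computation. FOCS 1989.
\bibitem{BFKL} R.~Becker, S.~Forster, A.~Karrenbauer and C.~Lenzen. Near-optimal approximate shortest paths and transshipment in distributed and streaming models. arXiv:1607.05127, 2016.
\bibitem{Cla} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{DHK} A.~Das Sarma, S.~Holzer, L.~Kor, A.~Korman, D.~Nanongkai, G.~Pandurangan, D.~Peleg and R.~Wattenhofer. Distributed verification and hardness of distributed approximation. STOC 2011.
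\bibitem{Elk} M.~Elkin. A simple deterministic distributed MST algorithm, with near-optimal time and message complexities. arXiv:1703.02411, 2017.
\bibitem{FHW} S.~Frischknecht, S.~Holzer and R.~Wattenhofer. Networks cannot compute their diameter in sublinear time. SODA 2012.
\bibitem{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 2001.
\bibitem{GH} M.~Ghaffari and B.~Haeupler. Distributed algorithms for planar networks II: low-congestion shortcuts, MST, and min-cut. SODA 2016.
\bibitem{HKN} M.~Henzinger, S.~Krinninger and D.~Nanongkai. A deterministic almost-tight distributed algorithm for approximating single-source shortest paths. STOC 2016.
\bibitem{HW} S.~Holzer and R.~Wattenhofer. Optimal distributed all pairs shortest paths and applications. PODC 2012.
\bibitem{KS} P.~Klein and S.~Subramanian. A randomized parallel algorithm for single-source shortest paths. \emph{J. Algorithms} 25, 1997.
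\bibitem{KP} S.~Kutten and D.~Peleg. Fast distributed construction of small $k$-dominating sets and applications. \emph{J. Algorithms} 28, 1998.
\bibitem{LPS} C.~Lenzen and B.~Patt-Shamir. Fast partial distance estimation and applications. PODC 2015.
\bibitem{LP} C.~Lenzen and D.~Peleg. Efficient distributed source detection with limited bandwidth. PODC 2013.
\bibitem{MYZ} X.~Mao, G.~Yang and J.~Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. ITCS 2025.
\bibitem{Nan} D.~Nanongkai. Distributed approximation algorithms for weighted shortest paths. STOC 2014.
\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{Oli} D.~Olivetti. How bandwidth affects the CONGEST model. arXiv:1704.06092, 2017.
\bibitem{Pel} D.~Peleg. Time-optimal leader election in general networks. \emph{J. Parallel Distrib. Comput.} 8, 1990.
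\bibitem{UY} J.~Ullman and M.~Yannakakis. High-probability parallel transitive-closure algorithms. \emph{SIAM J. Comput.} 20, 1991.
\bibitem{Vio} E.~Viola. Communication complexity of pointer chasing via the fixed-set lemma. arXiv:2507.08919, 2025.
\bibitem{Yeh} A.~Yehudayoff. Pointer chasing via triangular discrimination. \emph{Combin. Probab. Comput.} 29, 2020.
\end{thebibliography}

\end{document}
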